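# Separation Vectors of Non-binary Cluster LDPC Codes: An All-or-Nothing Law for $(2,d_c)$-Regular Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum distance of a code describes only its weakest information bit. We study the protection of all information bits in the $(2,d_c)$-regular non-binary cluster low-density parity-check (LDPC) ensemble of length $N$, with fixed cluster size $p\times r$, $p>r$, and positive design rate. Put $\theta=(2^p-1)/(2^r-1)$. If $d_c-1<\theta$, all but a bounded expected number of information bits can be protected by a linear distance. If $d_c-1\ge\theta$, then with high probability none can. If $d_c-1>\theta$, the best protected bit has separation $\Theta(\log^2N)$ with high probability, and the sparsest generator matrix has $\Theta(N\log N)$ ones on average.

## I. Introduction

Among non-binary LDPC codes [1], [2], those with variable nodes of degree two are popular for their iterative decoding performance. Savin and Declercq [3] labeled the edges of their Tanner graphs by full-rank $p\times r$ binary matrices, called clusters, and obtained linear minimum distance. Nozaki, Maehara, Kasai and Sakaniwa [4] computed the average weight distribution of the cluster ensembles. They proved that the normalized typical minimum distance is positive if
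$$\lambda'(0)\rho'(1)<\theta:=\frac{2^p-1}{2^r-1}.\tag{1}$$
For the $(2,d_c)$-regular ensemble, the left side equals $d_c-1$.

How many information bits lose their protection when (1) fails? An information bit is harmed only by the light codewords that change it. The answer therefore depends on the dimension spanned by the light codewords, which the weight distribution does not record. The appropriate invariant is the separation vector of Dunning and Robbins [5].

Light codewords caused by degree-two variable nodes were analyzed by Di, Richardson and Urbanke [6] and by Andriyanova and Tillich [7]. The work closest to our question concerns random XORSAT. Achlioptas and Molloy [8] and Ibrahimi et al. [9] found bases of logarithmic and polylogarithmic weight, respectively, for the part of the solution space outside the 2-core. Gao and Molloy [10] showed that the weights become polynomial near the threshold. Those bases come from peeling variables of degree one. Our ensemble has no such variables, and every nonzero codeword contains a cycle.

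Three earlier ideas enter our proofs. Richardson and Urbanke [11] used an erasure-type recursion to nearly triangulate parity-check matrices. Density evolution on subspaces is due to Rathi and Urbanke [12]. Controlling a large tree through its leaves and its degree-two paths appears in [8].

We answer the question for every $(2,d_c)$-regular ensemble with $p>r$ and positive design rate. Under (1), almost all information bits have linear protection, which follows quickly from [4]. Our main result is that as soon as (1) fails, codewords of weight $o(N)$ span the *entire* code with high probability. For $d_c-1>\theta$, we show that the weight needed is $\Theta(\log^2N)$. At equality we show only that it lies between $N^{1/3}$ and $o(N)$. We also give irregular ensembles that violate (1) and still protect most of their bits.

Section II fixes the notation. Section III develops a way to build light generators. Section IV applies it to long codes and gives examples.

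## II. Preliminaries

This section describes the ensemble and the separation vector.

### A. Regular Non-binary Cluster LDPC Code Ensemble

Write $d=d_c$. Unless stated otherwise, $p,r,d$ are fixed and satisfy
$$p>r\ge1,\qquad dr>2p.$$
The second inequality says that the design rate $1-2p/(dr)$ is positive. Put
$$k=d-1,\qquad P=2^p-1,\qquad Q=2^{p-r},$$
and note that $\theta>Q\ge2$.

We regard check nodes as vertices and variable nodes as edges of a multigraph $G$. There are $M=2N/d$ vertices, each with $d$ ordered sockets. A uniformly random perfect matching of the sockets gives the $N$ edges. Each socket $a$ carries an independent cluster $h_a$, which is a uniformly random injective linear map $\mathbb F_2^r\to\mathbb F_2^p$. This is the $(2,d)$-regular ensemble of [4].

A *word* $z$ assigns a symbol in $\mathbb F_2^r$ to each edge. Its weight $w(z)$ is the number of nonzero symbols. With $z_a$ the symbol on the edge at socket $a$, the *syndrome* $\partial z$ takes the value $\sum_{a\in v}h_az_a$ at vertex $v$. The code is $C=\ker\partial$, so $\dim C\ge(r-2p/d)N$.

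Let $[v,y]$ be the syndrome that equals $y$ at $v$ and vanishes elsewhere. For a socket $a$ of $v$, write $[a,x]=[v,h_ax]$. A single symbol $x$ on the edge $\{a,b\}$ has syndrome $[a,x]+[b,x]$.

The letter $K$ denotes constants that depend only on $p,r,d$ and may change from line to line. "With high probability" (w.h.p.) refers to $N\to\infty$.

### B. Separation Vector

An *information bit* is a nonzero linear functional $\varphi$ on $C$. Each input bit of each linear encoder has this form. Its *separation* is
$$\min\{w(z):z\in C,\ \varphi(z)=1\}.$$
Minimum distance decoding recovers the bit whenever the number of symbol errors is less than half of its separation.

Let $C_{\le\ell}$ be the span of the codewords of weight at most $\ell$. The *separation vector* of $C$ has the entries
$$s_i=\min\{\ell:\dim C_{\le\ell}\ge i\},\qquad 1\le i\le\dim C.$$
A bit has separation greater than $\ell$ exactly when it vanishes on $C_{\le\ell}$. Hence the largest number of independent bits with separation greater than $\ell$ is $\#\{i:s_i>\ell\}$.

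In particular, $s_1$ is the minimum distance, and the last entry $s_{\max}$ is the largest separation of any bit. A greedily chosen basis has weights $s_1,s_2,\dots$, and no basis is lighter. Passing from symbol weight to bit weight changes each entry by a factor of at most $r$.

## III. Light Generators for Non-binary Cluster LDPC Codes

We first analyze a recursion that tracks which syndromes can be produced by light words. We then turn such words into generators of $C$.

### A. Recursion on Subspaces

For a random subspace $U$ of $\mathbb F_2^r$, define
$$\nu(U)=\Pr(U\neq0),\qquad \mathcal DU=h^{-1}\bigl(h_1U^{(1)}+\dots+h_kU^{(k)}\bigr).$$
Here the $U^{(i)}$ are copies of $U$, the maps $h,h_i$ are uniform clusters, and all are independent.

**Lemma 1.** Let $k\ge\theta$. There is a continuous nondecreasing function $g$ with $\nu(\mathcal DU)\ge g(\nu(U))$ for all $U$, and $g(x)>x$ on $(0,2/3]$. If $k>\theta$, there is $\eta>0$ with $g(x)\ge(1+\eta)x$ on $[0,2/3]$.

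*Proof:* Suppose that $j\ge1$ of the $U^{(i)}$ are nonzero. Then the sum contains independent uniform nonzero vectors $y_1,\dots,y_j$. Let $H^*=\operatorname{Im}h\setminus\{0\}$. We have $y_1\in H^*$ with probability $1/\theta$. If $y_1\notin H^*$, each further $y_i$ lies in $H^*\cup(y_1+H^*)$ with probability $2/\theta$. Any of these events gives $\mathcal DU\ne0$. So we may take $g=g_\theta$, where
$$1-g_\kappa(x)=(1-x)^k+\sum_{j=1}^k\binom kjx^j(1-x)^{k-j}\Bigl(1-\frac1\kappa\Bigr)\Bigl(1-\frac2\kappa\Bigr)^{j-1}.$$
This function is nondecreasing in $x$. Termwise comparison gives
$$g_\theta(x)\ge g_k(x)+(k/\theta-1)\,x(1-x)^{k-1}.$$
It thus suffices to show that $\psi(x)=g_k(x)-x$ is positive on $(0,2/3]$.

We have $k\ge3$ and
$$1-g_k(x)=\frac{(k-1)(1-2x/k)^k-(1-x)^k}{k-2}.$$
Hence $\psi(0)=\psi'(0)=0$, and $\psi''$ has the sign of
$$\Bigl(\frac{1-x}{1-2x/k}\Bigr)^{k-2}-\frac{4(k-1)}{k^2}.$$
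This expression is decreasing and is positive at $0$. So $\psi$ is first strictly convex and then concave, and we need only check that $1-g_k(2/3)<1/3$.

For $k=3$ the value is $223/729$. For $k\ge4$ it is at most $\frac{k-1}{k-2}(1-\frac4{3k})^k$. This bound equals $8/27$ for $k=4$, is below $0.29$ for $k=5$, and is at most $\frac54e^{-4/3}<0.33$ for $k\ge6$. ∎

The next lemma takes over once $U$ is usually nonzero.

**Lemma 2.** Let $k\ge\theta$. There are $\epsilon_0>0$, an integer $t_0$ and $q\in(0,1/k)$ with the following property. Suppose that $\nu(U_0)\ge2/3$, and that each $U_{j+1}$ can be coupled to equal $\mathcal DU_j$ with probability at least $1-\epsilon_0$. Then $k-1$ independent copies of $hU_{t_0}$, with $h$ an independent uniform cluster, fail to span $\mathbb F_2^p$ with probability at most $q$.

*Proof:* Let $\alpha(U)$ be the probability that a fixed nonzero functional $\phi$ on $\mathbb F_2^p$ vanishes on $hU$. It does not depend on $\phi$. By the union bound, the failure probability is at most $P\alpha(U_{t_0})^{k-1}$. Also $\alpha(U_0)\le1-\nu(U_0)/2\le2/3$.

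For a uniform cluster $h'$, we have $\phi h'=0$ with probability $\alpha_*=(Q-1)/P$. Suppose instead that $\phi h'\ne0$, and that it vanishes on $h^{-1}(W)$, where $W=\sum_ih_iU^{(i)}$. Then one of the $Q$ extensions of $\phi h'h^{-1}$ from $\operatorname{Im}h$ to $\mathbb F_2^p$ vanishes on $W$. These extensions are nonzero, so
$$\alpha(\mathcal DU)\le\Phi(\alpha(U)),\qquad \Phi(\alpha):=\alpha_*+(1-\alpha_*)Q\alpha^k.$$

We verify three inequalities. Always $k\ge Q+1$. If $r=1$, then $k\ge P=2Q-1$, and the positive design rate gives $k\ge4$.

*(i) $\Phi(2^{-r})<2^{-r}$.* This is equivalent to $Q^2<2^{r(k-1)}$. For $r\ge2$ the right side is at least $4^Q$. For $r=1$ we have $Q^2\le(k+1)^2/4<2^{k-1}$.

*(ii) $\Phi(2/3)<2/3$.* This is equivalent to $(1-\alpha_*)(1-Q(2/3)^k)>1/3$, which follows from these upper bounds:

| Case | $\alpha_*$ | $Q(2/3)^k$ |
|---|---|---|
| $r=1,\ Q=2$ | $1/3$ | $32/81$ |
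| $r=1,\ Q\ge4$ | $1/2$ | $1/4$ |
| $r\ge2,\ Q=2$ | $1/7$ | $16/27$ |
| $r\ge2,\ Q\ge4$ | $1/4$ | $128/243$ |

*(iii) $kP\,\Phi(2^{-r})^{k-1}<1$.* For $(p,r,k)=(2,1,4)$ the left side is $12(5/12)^3<1$. For $(3,2,3)$ it is $21(19/112)^2<1$. In all other cases we show that $kP<2^{r(k-1)}$, which suffices by (i). For $r=1$, use $P=3$ when $k=5,6$, and $kP\le k^2<2^{k-1}$ when $k\ge7$. For $r\ge2$, use $P<(k-1)2^r$ and $k(k-1)\le2^{r(k-2)}$.

Since $\Phi$ is convex, (i)–(iii) allow us to choose $\epsilon_0>0$ such that
$$\Phi(\alpha)\le\alpha-2\epsilon_0\ \text{ on }[2^{-r},2/3],\qquad q:=P\bigl(\Phi(2^{-r})+\epsilon_0\bigr)^{k-1}<1/k.$$
Now $\alpha(U_{j+1})\le\Phi(\alpha(U_j))+\epsilon_0$. So $\alpha(U_j)$ drops by at least $\epsilon_0$ per step until it is at most $2^{-r}$. At all later steps it is at most $\Phi(2^{-r})+\epsilon_0$. Take $t_0=\lceil1/\epsilon_0\rceil+1$. ∎

### B. Decomposition of Codewords

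Fix a space $\mathcal O$ of syndromes, a set $\mathcal A$ of edges and a number $B$. Call a vertex $v$ *free* if, for every $y\in\mathbb F_2^p$, some word with at most $B$ nonzero symbols outside $\mathcal A$ has its syndrome in $[v,y]+\mathcal O$.

We partition the edges into *pieces*. For each component of the subgraph induced by the non-free vertices, the edges meeting that component form one piece. Each remaining edge is a piece by itself. Let $N_{>n}$ be the number of edges that lie in pieces with more than $n$ edges.

**Lemma 3.** Let $m=\dim\mathcal O$ and $\ell=|\mathcal A|+(2pB+1)(m+1)n$. Then
$$\#\{i:s_i>\ell\}\le rN_{>n},\qquad s_{\max}\le\ell+(2pB+1)N_{>n}.$$

*Proof:* At each free vertex, choose such words for a basis of $\mathbb F_2^p$. Extending linearly, we obtain a map $\sigma$ from the syndromes supported on free vertices to words, with $\partial\sigma(y)\in y+\mathcal O$.

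Call a word $z$ *admissible* if it is supported on one piece and $\partial z$ vanishes at the non-free vertices. Put $\tilde z=z+\sigma(\partial z)$, so that $\partial\tilde z\in\mathcal O$. If the piece has at most $n$ edges, then $\tilde z$ has at most $(2pB+1)n$ nonzero symbols outside $\mathcal A$. The words $\tilde z$ from all larger pieces together use at most $(2pB+1)N_{>n}$ edges outside $\mathcal A$.

All edges at a non-free vertex lie in one piece. Hence the restrictions $z_\pi$ of a codeword $z$ to the pieces are admissible. Moreover $\sum_\pi\tilde z_\pi=z+\sigma(\partial z)=z$.

The syndromes $\partial\tilde z_\pi$ lie in $\mathcal O$ and sum to zero. So they split into minimal zero-sum families, each with at most $m+1$ members. The words of each family add up to a codeword. This writes $z$ as a sum of codewords of weight at most $\ell+(2pB+1)N_{>n}$.

If $z$ vanishes on the large pieces, these weights are at most $\ell$. Such $z$ form a subcode of codimension at most $rN_{>n}$. ∎

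To estimate $N_{>n}$, fix a vertex $v$. Using the order of the sockets, identify the non-backtracking walks from $v$ with the vertices of a rooted $d$-regular tree.

For a finite set $S$ of non-root vertices, let $T_S$ be the smallest subtree containing $S$ and the root. Let $n_2(S)$ count the non-root vertices of degree two in $T_S$. Let $\mathcal E_S$ be the event that the vertices of $T_S$ map to distinct non-free vertices of $G$. Here $\mathcal O$ and $\mathcal A$ may be random.

**Lemma 4.** For each $q\in(0,1/k)$ there are $\xi\in(0,1)$ and $\Lambda<\infty$ with the following property. Let $n\ge1$, and suppose that
$$\Pr(\mathcal E_S)\le q^{n_2(S)}+2^{-(d+1)(n+1)}$$
for all $v$ and all $S$ such that $T_S$ has at most $n+1$ vertices. Then $\mathbb EN_{>dn}\le\Lambda N(1+\xi)^{-n}$.

*Proof:* Let $F_j$ be the sum of $\xi^{|S|}q^{n_2(S)}$ over the nonempty $S$ in the first $j$ levels of one branch at the root. The top vertex of the branch either lies in $S$, or has one child in $T_S$, or has several. Thus $F_0=0$ and
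$$F_{j+1}\le\xi(1+F_j)^k+kqF_j+\bigl[(1+F_j)^k-1-kF_j\bigr].$$
Since $kq<1$, there is a small $F>0$ at which the last two terms sum to less than $F$. For small enough $\xi$, induction gives $F_j\le F$ for all $j$. Hence $\sum_S\xi^{|S|}q^{n_2(S)}\le(1+F)^d$.

Suppose that $v$ lies in a non-free component with more than $n$ vertices. Then $v$ and $n$ other non-free vertices form a subtree of $G$. The event $\mathcal E_S$ holds for every subset $S$ of these $n$ vertices, and the weights $\xi^{|S|}$ of these subsets sum to $(1+\xi)^n$.

At most $2^{(d+1)(n+1)}$ sets $S$ have $|T_S|\le n+1$. So the probability of such a component at $v$ is at most
$$(1+\xi)^{-n}\sum_{|T_S|\le n+1}\xi^{|S|}\Pr(\mathcal E_S)\le(1+\xi)^{-n}\bigl((1+F)^d+1\bigr).$$
Every edge counted by $N_{>dn}$ meets such a component, and $dM=2N$. ∎

## IV. Asymptotic Analysis

We now let $N\to\infty$ and treat the cases $k<\theta$, $k>\theta$ and $k=\theta$ in turn.

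### A. Below the Threshold

Let $A(\ell)$ be the average number of codewords of weight $\ell$. When all variable nodes have degree two, [4, Theorem 1] states that
$$A(\ell)=\frac{(2^r-1)^\ell\binom N\ell}{P^{2\ell}\binom{2N}{2\ell}}\operatorname{coef}\Bigl(\prod_vf_{\deg v}(u),u^{2\ell}\Bigr),\qquad f_j(u)=\frac{(1+Pu)^j+P(1-u)^j}{2^p}.\tag{2}$$

**Theorem 1.** If $k<\theta$, there is $\delta>0$ such that $\mathbb E\,\#\{i:s_i\le\delta N\}=O(1)$.

*Proof:* The polynomial $f_d$ has nonnegative coefficients and begins with $1+\binom d2Pu^2$. Hence $f_d(u)^M\le\exp(NkPu^2+KNu^3)$ on $[0,1]$. Bound the coefficient in (2) by $f_d(u)^Mu^{-2\ell}$ with $u^2=\ell/(NkP)$. Since
$$\binom N\ell\Big/\binom{2N}{2\ell}\le\frac{\ell!}{(N-\ell)^\ell},\qquad \ell!\le e\sqrt\ell\,(\ell/e)^\ell,$$
we obtain, for any value of $k/\theta$,
$$A(\ell)\le e\sqrt\ell\,(k/\theta)^\ell\exp\bigl(K\ell^{3/2}N^{-1/2}\bigr),\qquad1\le\ell\le N/2.\tag{3}$$
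For $k<\theta$ and small $\delta$, the sum over $\ell\le\delta N$ is bounded. Finally, $\dim C_{\le\delta N}$ is at most the number of nonzero codewords of weight at most $\delta N$. ∎

### B. Above the Threshold

**Theorem 2.** If $k>\theta$, then $s_{\max}=O(\log^2N)$ w.h.p., and $\mathbb E\sum_is_i=O(N\log N)$.

*Proof:* Take $\eta,\epsilon_0,t_0,q$ from Lemmas 1 and 2. Fix $\epsilon\in(0,\epsilon_0]$ such that
$$q+\epsilon<1/k,\qquad(1-\epsilon)(1+\eta)\ge1,\qquad2c:=(1-\epsilon)(k/\theta-1)-2\epsilon>0.$$
Let $\xi$ be given by Lemma 4 for $q+\epsilon$, and put
$$n_0=\Bigl\lceil\frac{2\ln N}{\ln(1+\xi)}\Bigr\rceil,\quad J=\Bigl\lfloor\frac{\epsilon N}{2d}\Bigr\rfloor,\quad\zeta=\frac{c\epsilon}{4d^2},\quad t=\lceil1/\zeta\rceil+t_0.$$
A deterministic radius $R=O(\log N)$ is fixed in Step 2.

*Step 1: The space $\mathcal O$.* A *point* is a syndrome $[v,y]$ with $y\ne0$. The distance between two points is the least weight of a word whose syndrome is their sum. This is a metric, possibly with infinite values. Call a point *central* if at least $\zeta N$ points lie within distance $R$ of it.

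Choose a maximal family of central points at mutual distances greater than $2R$, and let $\mathcal O$ be its span. The balls of radius $R$ around its members are disjoint, so $\dim\mathcal O\le P/\zeta$. Every central point is within distance $2R$ of a member. Define free vertices using this $\mathcal O$, with $\mathcal A=\emptyset$ and $B=d^{t+1}R$.

Fix $v$ and $S$ with $|T_S|\le n_0+1$. To bound $\Pr(\mathcal E_S)$, we reveal the code gradually. First reveal the edges of $T_S$, but no clusters. We may assume that its image $T$ has distinct vertices. A vertex is *fresh* until it has been reached.

*Step 2: Growing a hub.* We keep a first-in first-out queue of *ports*. A port is an unmatched socket together with a nonzero symbol. Starting with an empty queue, perform $J$ steps of the following kind.

- If the queue is empty, pick a fresh vertex $u$ and a vector $y\neq0$. Declare $o=[u,y]$ the current *root*.
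- Otherwise remove the first port $(a,x)$ and reveal the partner $b$ of $a$. If the vertex $u$ of $b$ is not fresh, delete $b$ from the queue if it is there, and end the step. If $u$ is fresh, put $y=h_bx$.
- When a fresh $u$ has been reached in either way, reveal its clusters and add it to the *hub*. Append $(b',h_{b'}^{-1}y)$ to the queue for each unmatched socket $b'$ of $u$ with $y\in\operatorname{Im}h_{b'}$.

For large $N$, more than $N$ sockets remain unmatched throughout, and at most $\epsilon N$ sockets lie at non-fresh vertices. Each image $\operatorname{Im}h_{b'}$ contains $y$ with probability $1/\theta$. Hence the queue length $Y_j$ has increments bounded by $d$, with conditional mean at least $2c$. Azuma's inequality gives $\Pr(Y_j<cj)\le e^{-c^2j/(8d^2)}$. So there is $j_0=O(\log N)$ such that
$$Y_j\ge cj\quad\text{for all }j_0\le j\le J,\tag{4}$$
except with probability at most $2^{-(d+1)(n_0+1)}$.

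Assume (4). The root does not change after step $j_0$. Define the *generation* of a port as the number of edges through which it descends from its root. At step $j_0$ all generations are at most $j_0$. Each step removes at most two ports, so the $\lceil cj/2\rceil$ steps after a step $j\ge j_0$ serve only ports already present at step $j$. Thus the largest generation grows by at most one while $j$ grows by a factor $1+c/2$. All generations are therefore at most some $R=j_0+O(\log N)$.

At the end there are at least $cJ$ ports. For each port $(b,x)$, a word of weight at most $R$ on hub edges has syndrome $[b,x]+o$. These ports give at least $cJ/d\ge\zeta N$ distinct points, so $o$ is central.

*Step 3: Probes.* Let $a$ be an unmatched socket at a non-fresh vertex outside the hub. A *probe of depth $j$* at $a$ returns a subspace $U_j(a)$ of $\mathbb F_2^r$. For $j=0$ it returns $0$. For $j\ge1$ it reveals the partner $b$ of $a$ and proceeds as follows.

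1. If $b$ is a port with symbol $x$, return $\{0,x\}$.
2. If $b$ is at a fresh vertex, probe the other sockets $b'$ of that vertex to depth $j-1$. Return $h_b^{-1}\bigl(\sum_{b'}h_{b'}U_{j-1}(b')\bigr)$.
3. If $b$ is any other socket of the hub, return $0$.
4. Otherwise a *collision* occurs, and the whole probe is abandoned.

Induction on $j$ gives the following property of a completed probe.

> $(\ast)$ For each $x\in U_j(a)$, some word of weight at most $d^jR$ has syndrome $[a,x]$ or $[a,x]+o$. It uses only hub edges and edges revealed by this probe.

When Step 2 ends, let $\beta_1,\beta_2,\beta_3$ be the proportions of cases 1–3 among the unmatched sockets outside $T$. Then $\beta_1\ge\zeta$ and $\beta_2\ge1-\epsilon$. As long as at most $\sqrt N$ further edges have been revealed, the three cases have conditional probabilities $\beta_i+o(1)$, and a collision has probability $o(1)$. These estimates are uniform over histories.

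We reveal $h_a$ only after the probe at $a$. Hence $h_aU_j(a)$ is uniformly distributed given its dimension.

Consider the ideal recursion in which $V_0=0$, and $V_{j+1}$ is a line, $\mathcal DV_j$ or $0$, with probabilities $\beta_1,\beta_2,\beta_3$. By Lemma 1,
$$\nu(V_{j+1})\ge\zeta+\min\{\nu(V_j),2/3\}.$$
So $\nu(V_j)\ge2/3$ at $j=\lceil1/\zeta\rceil$, and Lemma 2 applies from there. The probes under consideration reveal boundedly many edges, so they follow this recursion up to an error $o(1)$. We conclude that $k-1$ probes of depth $t$ at one vertex give spaces $h_aU_t(a)$ spanning $\mathbb F_2^p$, except with conditional probability $q+o(1)$.

If they span, the vertex is free. Indeed, $(\ast)$ and the centrality of $o$ give words of weight at most $(k-1)d^tR+2R\le B$.

*Step 4: Bounding $\Pr(\mathcal E_S)$.* Each of the $n_2=n_2(S)$ non-root vertices of degree two in $T$ has $k-1$ sockets not used by $T$. Call such a vertex *intact* while these sockets are unmatched. A step of the hub growth hits a given vertex of $T$ with conditional probability at most $d/N$. Hence $i$ given vertices are all hit during Step 2 with probability at most $(Jd/N)^i\le(\epsilon/2)^i$.

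Probe the intact vertices one at a time, leaving a vertex at its first collision. A collision spoils at most one other intact vertex. Let $\omega_j$ be the largest conditional probability, over histories of this procedure, that $j$ given intact vertices are all non-free. With $\omega_0=\omega_{-1}=1$, we have
$$\omega_j\le(q+o(1))\,\omega_{j-1}+o(1)\,\omega_{j-2}.$$
Thus $\omega_j\le(q+\epsilon/2)^j$ for large $N$. Summing over the set of vertices hit in Step 2 gives
$$\Pr\bigl(\mathcal E_S\text{ and }(4)\bigr)\le\sum_i\binom{n_2}i(\epsilon/2)^i(q+\epsilon/2)^{n_2-i}=(q+\epsilon)^{n_2}.$$

Lemma 4 therefore applies for all $1\le n\le n_0$. Lemma 3 then yields
$$\mathbb E\,\#\{i:s_i>Kn\ln N\}\le KN(1+\xi)^{-n},\qquad0\le n\le n_0,$$
the case $n=0$ being trivial. At $n=n_0$ the right side is $O(1/N)$, which proves the first claim. Summing over $n$, and using $s_i\le N$ for the remaining entries, proves the second. ∎

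Both orders in Theorem 2 are attained.

**Theorem 3.** If $k>\theta$, there is $c'>0$ such that w.h.p. all but $o(N)$ entries satisfy $s_i\ge c'\ln N$, and $s_{\max}\ge c'\ln^2N$.

*Proof:* Let $j\le\ell\le\sqrt N$. Choosing vertices, sockets and a pairing shows that the expected number of subgraphs with $j$ vertices and $\ell$ edges is at most
$$\frac{N^j}{j!}\,2^{dj}(2\ell)^\ell N^{-\ell}\le K^\ell(\ell/N)^{\ell-j}.\tag{5}$$
Clusters are injective, so the support of a nonzero codeword has minimum degree at least two. In particular it has $j\le\ell$. By (5), for small $c'$ the expected number of nonzero codewords of weight below $c'\ln N$ is $O(\sqrt N)$. This proves the first claim.

For the second claim, we find a bit that forces a codeword to branch many times. Let $\iota$ embed $\mathbb F_2^r$ as the first $r$ coordinates of $\mathbb F_2^p$, and let $\mathbf e_i$ denote unit vectors. A *comb* is a path $v_1,\dots,v_L$ in which each $v_i$ has two distinguished sockets $a_i,b_i$, with $b_i$ matched to $a_{i+1}$. Its clusters are
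$$h_{a_i}x=\iota x+x_1\mathbf e_{r+1},\qquad h_{b_i}x=\iota x+x_1(\mathbf e_1+\mathbf e_{r+1}),$$
and $\iota$ at all other sockets. All these maps are injective.

Consider a codeword whose symbol on the edge $\{b_1,a_2\}$ has first bit $1$. Coordinate $r+1$ of the checks forces first bit $1$ at every $a_i$ and $b_i$. Coordinate $1$ then forces a nonzero symbol at a third socket of every $v_i$. So the support has $L$ vertices of degree at least three, and $\ell-j\ge L/2$.

Take $L=\lfloor c_1\ln N\rfloor$, with $c_1>0$ chosen below. If $c'$ is small in terms of $c_1$, then (5) shows that w.h.p. no subgraph has $\ell\le c'\ln^2N$ and $\ell-j\ge L/2$. It remains to show that w.h.p. some comb carries such a codeword. The first bit on its edge $\{b_1,a_2\}$ is then an information bit with separation greater than $c'\ln^2N$.

Grow the hub as in Theorem 2, with $T$ empty. Then make $\lfloor N^{1/3}\rfloor$ trials. A trial reveals a path of $L$ vertices starting from a fresh vertex, probes all its remaining sockets to depth $t+1$, and finally reveals its clusters. It succeeds if the path runs through fresh vertices, every probe returns $\mathbb F_2^r$, and the path is a comb. It stops at the first failure.

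Each probe returns $\mathbb F_2^r$ with conditional probability at least $(1-\epsilon)(1-q)-o(1)$. So each trial succeeds with conditional probability at least $\gamma^L$, for a constant $\gamma>0$. Choose $c_1$ so that $\gamma^L\ge N^{-1/4}$. Then w.h.p. at least two trials succeed.

In a successful trial, put the symbol $\mathbf e_1$ on the path edges. Add the words given by $(\ast)$ for the symbol $\mathbf e_1$ at $a_1$, at $b_L$, and at one undistinguished socket of each $v_i$. The checks at all $v_i$ are satisfied, so the resulting word has syndrome $0$ or $o$.

Let $z,z'$ be these words for two successful trials. Each vanishes on the path of the other. One of $z$, $z'$ and $z+z'$ is therefore a codeword of the required kind. ∎

**Remark 1.** The second logarithm is caused by rectangular clusters. If $p=r$ and $G$ is connected, any $[v,y]$ can be moved along a shortest path to one fixed vertex. Lemma 3, whose proof does not use $p>r$, then bounds $s_{\max}$ by a constant times the diameter of $G$.

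### C. At the Threshold

When $k=\theta$, the queue in Theorem 2 has no positive drift. We replace the hub by a sparse set of ignored checks.

**Theorem 4.** If $k=\theta$, then $\mathbb E\,s_{\max}=o(N)$ and $\mathbb E\,\#\{i:s_i\le N^{1/3}\}=O(\sqrt N)$.

*Proof:* The second claim follows by summing (3).

For the first, fix $\delta\in(0,2/3)$. By Lemma 1, some number $t_1=t_1(\delta)$ of iterations of $g$ takes $\delta$ to at least $2/3$. Fix $0<\epsilon\le\min\{\delta,\epsilon_0\}$ and mark each vertex independently with probability $\epsilon$. Let $\mathcal O$ consist of the syndromes supported on marked vertices. Then $\mathbb E\dim\mathcal O\le p\epsilon N$.

For a socket $a$ with partner $b$, put $U_0(a)=0$. Put $U_{j+1}(a)=\mathbb F_2^r$ if the vertex of $b$ is marked. Otherwise put
$$U_{j+1}(a)=h_b^{-1}\Bigl(\sum_{b'}h_{b'}U_j(b')\Bigr),$$
where $b'$ runs over the other sockets of that vertex. These spaces increase with $j$.

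Let $\nu_j=\Pr(U_j(a)\ne0)$, computed on the infinite $d$-regular tree. Then $\nu_1=\epsilon$ and
$$g(\nu_j)\le\nu_{j+1}\le\epsilon+k\nu_j.$$
So there is a first index $\tau$ with $\nu_\tau\ge\delta$, and it satisfies $\nu_\tau\le d\delta$.

Let $\mathcal A$ be the set of edges of $G$ that have a socket with $U_\tau(a)\ne0$. A ball of fixed radius around a given vertex of $G$ is a tree with probability $1-o(1)$. Hence $\mathbb E|\mathcal A|\le2d\delta N+o(N)$.

By induction on $j$, each $x\in U_j(a)$ has a word with syndrome in $[a,x]+\mathcal O$. This word is supported on $\mathcal A$ if $j\le\tau$. It has at most $d^{j-\tau}$ nonzero symbols outside $\mathcal A$ if $j>\tau$.

Put $t=\tau+t_1+t_0$ and $B=d^{t_0+t_1+1}$. Note that $B$ does not depend on $\epsilon$. A vertex is free whenever its spaces $h_aU_t(a)$ span $\mathbb F_2^p$.

We have $\nu_{\tau+t_1}\ge2/3$, so Lemma 2 applies. On the tree, the branches leaving $T_S$ are disjoint and hence independent. Thus $\Pr(\mathcal E_S)\le q^{n_2(S)}+o(1)$ for each fixed $S$. Lemmas 3 and 4 give, for each fixed $n$,
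$$\limsup_{N\to\infty}\frac{\mathbb E\,s_{\max}}N\le2d\delta+(2pB+1)\bigl(p\epsilon dn+\Lambda(1+\xi)^{-n}\bigr).$$
Let $\epsilon\to0$, then $n\to\infty$, and then $\delta\to0$. ∎

Since $\dim C$ is linear in $N$, Theorems 1–4 combine as follows.

**Corollary 1.** Consider the $(2,d_c)$-regular cluster ensemble with fixed $p>r$ and positive design rate.

1. If $d_c-1<\theta$, some linear encoder gives linear separation to all but a bounded expected number of information bits.
2. If $d_c-1=\theta$, then w.h.p. $N^{1/3}<s_{\max}=o(N)$.
3. If $d_c-1>\theta$, then w.h.p. $s_{\max}=\Theta(\log^2N)$. The least number of ones in a binary generator matrix has expectation $\Theta(N\log N)$.

### D. Examples

The numerical study in [4] uses the $(2,8)$-regular ensembles with $p=2r$, for which $\theta=2^r+1$. The table lists these and two ensembles at the threshold.

| $d_c$ | $(p,r)$ | Design rate | $s_{\max}$ w.h.p. |
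|---|---|---|---|
| 8 | $(2,1),(4,2)$ | $1/2$ | $\Theta(\log^2N)$ |
| 8 | $(6,3),\dots,(18,9)$ | $1/2$ | $\Theta(N)$ |
| 6 | $(4,2)$ | $1/3$ | between $N^{1/3}$ and $o(N)$ |
| 10 | $(6,3)$ | $3/5$ | between $N^{1/3}$ and $o(N)$ |

The last example shows that check regularity cannot be dropped.

**Proposition 1.** Let $d-1<\theta$. There are $\delta,K>0$ such that the following holds for every sufficiently small $\mu>0$ and every $D>d$. In the cluster ensemble with
$$\lambda(x)=x,\qquad\rho(x)=(1-\mu)x^{d-1}+\mu x^{D-1},$$
w.h.p. at most $K\mu^2N$ entries satisfy $s_i\le\delta N$.

*Proof:* We have $f_D(u)\le(1+Pu)^D$. So the checks of degree $D$ multiply the bound (3) by at most $e^{2\mu NPu}\le\exp(K\mu\sqrt{\ell N})$. Hence there are $\delta$ and $K'$, independent of $\mu$ and $D$, such that w.h.p. no codeword has weight in $[K'\mu^2N,\delta N]$.

If $2K'\mu^2<\delta$, the codewords of weight at most $\delta N$ then form a subspace whose weights are all below $K'\mu^2N$. Each bit position in its support equals $1$ in half of its words. Its dimension is therefore at most $2rK'\mu^2N$. ∎

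For large $D$ this ensemble violates (1) by an arbitrarily large factor. Yet only a fraction $O(\mu^2)$ of its information bits lose linear protection.

## V. Conclusion

For $(2,d_c)$-regular cluster ensembles with $p>r$ and positive design rate, condition (1) decides whether almost all information bits can have linear protection or none can. Strictly above the threshold, the least weight at which codewords span the code is $\Theta(\log^2N)$ w.h.p. The order of $s_{\max}$ at the threshold remains open, as does the exact fraction of protected bits in irregular ensembles.
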